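# Approximating Red-Blue Median with Any Number of Colors: Almost-Linear Time on Graphs and Low Expected Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract** In the *red-blue median* problem, facilities have two colors, each color has a budget, and we minimize the total distance from clients to open facilities. Hajiaghayi, Khandekar and Kortsarz proved that local search gives a constant factor approximation. We show that, for any number $\ell$ of colors, a single minimum-cost flow computation on a random network gives a solution that obeys all budgets and has expected cost at most $7.081$ times the optimum.

On graphs with polynomially bounded integer lengths, this algorithm runs in almost-linear expected time. Its solution can also be maintained while an oblivious adversary inserts and deletes clients and the facilities stay fixed. For integer distances up to $\Delta$, the expected ratio is $7.081+\epsilon$, and each update changes $O(\epsilon^{-1}\ell\log\Delta)$ facilities in expectation. The factor $\ell$ is necessary. With ratio $8.424+\epsilon$, an update takes $\tilde O(k\ell)$ expected time and at most $\ell$ nearest-facility queries, where $k$ is the total budget.

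**Keywords** facility location · k-median · minimum-cost flow · dynamic algorithms

## 1 Introduction

We study the following *colored median* problem. A metric space contains a set $\mathcal C$ of clients and a set $\mathcal F$ of facilities, several of which may share a location. The facilities are divided into nonempty color classes $\mathcal F_1,\dots,\mathcal F_\ell$. Color $c$ has an integer budget $k_c\ge1$, and $k=\sum_c k_c$. We seek a set $S\subseteq\mathcal F$ such that

– $|S\cap\mathcal F_c|\le k_c$ for every $c$,

– $\mathbf{cost}(S):=\sum_{j\in\mathcal C}d(j,S)$ is as small as possible.

The minimum is denoted by $\mathrm{OPT}$. One color gives $k$-median, and two colors give red-blue median. The main theorem of Hajiaghayi, Khandekar and Kortsarz [15] is that exchanging one red and one blue facility at a time, until no improvement is possible, gives a constant factor approximation for red-blue median.

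The problem models the placement of several types of servers in a network. Networks are usually sparse, so even a table of all client-facility distances can be much larger than the input. Clients also come and go, and solving the problem afresh may move every server. We strengthen the constant factor guarantee in both respects, for any number of colors and without exceeding any budget.

### 1.1 Related results

Friggstad and Zhang [14] obtained the ratio $5+\epsilon$ for red-blue median by multi-swap local search. Colored median is the partition matroid case of *matroid median*. For that problem, Krishnaswamy et al. [18] gave a constant ratio, Swamy [21] gave $8$, and Krishnaswamy, Li and Sandeep [19] gave $7.081$. All three round a linear program. Inamdar [16] obtains $1+2/e+\epsilon$ in time exponential in a polynomial of $k$.

For $k$-median, local search gives $3+\epsilon$ [3]. Cohen-Addad et al. [12] reached $2+\epsilon$, and a recent preprint [20] gives $1+2/e+\epsilon$.

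*Fast and dynamic algorithms.* Thorup [22] gave a near-linear time constant factor approximation for $k$-median on graphs; see also Jiang et al. [17]. Following [8], Bhattacharya, Costa and Farokhnejad [7] maintain a constant factor approximation for $k$-median with $\tilde O(k)$ amortized update time and polylogarithmic amortized recourse. Fan [13] studies worst-case bounds. These algorithms have a single budget. We know of no earlier constant factor approximation for red-blue median with almost-linear running time on graphs, or with polylogarithmic recourse under insertions and deletions.

### 1.2 Our results

Both of our algorithms follow this outline.

```
1. Choose geometrically increasing radii with a random shift.
2. For each radius, group the clients around random pivots.
3. Compute a minimum-cost flow in which each pivot uses one unit
   of a color's budget, shares the facility of a pivot of smaller
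   radius, or pays a fine.
4. Open one facility for each unit of budget used.
```

Throughout, distances are integers between $0$ and $\Delta$, where $\Delta\ge2$. Section 2 proves the following theorem.

**Theorem 1** *Suppose the metric is given by a connected undirected graph with $m$ edges, and let $N=m+|\mathcal C|+|\mathcal F|$. Suppose the edge lengths are positive integers bounded by a polynomial in $N$. For any number of colors, one can find in expected time $N^{1+o(1)}$ a feasible $S$ with $\mathbb E[\mathbf{cost}(S)]\le7.081\cdot\mathrm{OPT}$.*

By Markov's inequality, the best of $O(\epsilon^{-1}\log N)$ runs is a $(7.081+\epsilon)$-approximation with high probability.

In the dynamic problem, the facilities and budgets are fixed, and distances can be queried in constant time. The client set is initially empty. Each update inserts or deletes one client, and a bound $n\ge2$ on the number of clients present is known. The adversary is *oblivious*: the updates do not depend on the algorithm's random choices.

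The *recourse* of an update is the number of facilities opened or closed. A *nearest-facility query* returns the facility of a given color closest to a given client. The notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\log(nk\Delta)$. Section 3 proves the following theorem.

**Theorem 2** *Let $0<\epsilon\le1$. Against an oblivious adversary, one can maintain a feasible solution so that every update has expected recourse $O(\epsilon^{-1}\ell\log\Delta)$ and makes at most $\ell$ nearest-facility queries. Either of the following guarantees can be achieved in addition.*

1. *The expected cost at each time is at most $(7.081+\epsilon)\mathrm{OPT}$, and every update takes expected time $\tilde O(k^2)$.*
2. *The expected cost at each time is at most $(8.424+\epsilon)\mathrm{OPT}$, and every update takes expected time $\tilde O(k\ell)$.*

For red-blue median and fixed $\epsilon$, this gives recourse $O(\log\Delta)$ and update time $\tilde O(k)$. These bounds are in expectation and are not amortized.

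Section 4 extends both theorems to the prize-collecting problem with integer penalties. It also proves that recourse $\Omega(\ell)$ is necessary, and that a faster algorithm in Theorem 1 would give an equally fast algorithm for bipartite perfect matching.

Our improvement is in running time and recourse. We do not improve the approximation ratios known for unrestricted polynomial time.

### 1.3 An overview of our techniques

Fix a radius $\rho$. Choose a random client as a *pivot*, remove all clients within $2\rho$ of it, and repeat. This is the clustering procedure of Ailon, Charikar and Newman [2]. A facility is within $\rho$ of at most one pivot, so serving the pivots under color budgets is a matching problem.

The danger is that a pivot far from the optimal solution represents many clients. However, $u$ is the pivot of $v$ exactly as often as $v$ is the pivot of $u$. Each client therefore represents at most one client in expectation, and the danger disappears on average.

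One facility may serve pivots at several radii. We model this by disjoint paths through the radii, as Bajpai, Chakrabarty, Chekuri and Negahbani [4] do for priority $k$-center with outliers. The randomly shifted radii, and the geometric sum that produces $7.081$, come from [19]. Our contribution is to combine these devices with the symmetry of random pivots, which removes the need for a linear program.

In the dynamic problem, the pivots form a random greedy maximal independent set. Censor-Hillel, Haramaty and Karnin [10] proved that such a set changes little after an update, and Behnezhad et al. [6] showed how to maintain it quickly. Bateni et al. [5] maintain a prefix of it for $k$-center. We also need the sizes of the groups, and we prove that their randomly rounded values are stable. Each change to the network is then repaired along one augmenting path. This path may be long, but it meets each color at most once.

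### 1.4 Future work

It would be interesting to remove the factor $\log\Delta$ from the recourse, and to handle an adaptive adversary. We also do not know how small the ratio can be in almost-linear time.

## 2 Proof of Theorem 1

We describe the construction with two parameters so that Section 3 can reuse it: a separation parameter $\lambda\ge1$ and an accuracy parameter $\epsilon\in[0,1]$. Theorem 1 uses $\lambda=1$ and $\epsilon=0$. Let $O$ be an optimal solution, and let $n\ge\max(2,|\mathcal C|)$.

Put $K=59/25$ and $L=\lceil\log_K\Delta\rceil+1$. Choose $\sigma$ uniformly in $[0,1)$ and define
$$\rho_0=0,\qquad \rho_i=K^{i-1+\sigma}\quad(1\le i\le L),\qquad g_i=\rho_{i+1}-\rho_i .$$
Then $\rho_L\ge\Delta$. The indices $0,\dots,L-1$ are called *levels*.

*Roadmap.* Section 2.1 groups the clients at each level. Section 2.2 builds a network from the groups and relates its flows to solutions. Section 2.3 derives the approximation ratio, and Section 2.4 bounds the running time.

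### 2.1 The pivots

At level $i$, two clients are *neighbors* if their distance is at most $2\lambda\rho_i$. Every client is its own neighbor.

Order the clients uniformly at random. Repeatedly make the first unassigned client a pivot and assign all its unassigned neighbors to it. Stop when all clients are assigned or $M$ pivots have been chosen, where
$$M=\lceil (2k/\epsilon)\ln(n/\epsilon)\rceil\ \text{ if }\epsilon>0,\qquad M=\infty\ \text{ if }\epsilon=0 .$$
Given the earlier pivots, the next pivot is uniform among the unassigned clients. Any two pivots are more than $2\lambda\rho_i$ apart.

Let $Y_i$ be the set of clients left unassigned. Let $w_i(v)$ be the number of clients assigned to $v$; it is zero unless $v$ is a pivot.

When $\epsilon>0$, we choose one independent uniform $\xi\in[0,1)$ and round each positive integer $w$ to
$$\hat w=\left\lfloor \exp\big(\epsilon(\lceil \epsilon^{-1}\ln w-\xi\rceil+\xi)\big)\right\rfloor .$$
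For positive integers $w,w'$, this gives
$$w\le\hat w\le e^\epsilon w,\qquad \Pr_\xi[\hat w\ne\hat w']\le|\ln w-\ln w'|/\epsilon. \tag{1}$$
When $\epsilon=0$ or $w=0$, put $\hat w=w$.

The next two lemmas hold for every fixed $\sigma$.

**Lemma 1** *For every client $v$ and level $i$, we have $\mathbb E[w_i(v)]=\Pr[v\notin Y_i]$.*

*Proof* Let $U_t$ be the set of unassigned clients after $t$ pivots. If $u$ and $v$ are neighbors, possibly equal, then
$$\Pr[u\text{ is assigned to }v]=\sum_{0\le t<M}\mathbb E\left[\frac{\mathbf 1[u,v\in U_t]}{|U_t|}\right],$$
where a term with $U_t=\emptyset$ is zero. This expression is symmetric in $u$ and $v$. For non-neighbors both probabilities are zero. Hence
$$\mathbb E[w_i(v)]=\sum_u\Pr[v\text{ is assigned to }u]=\Pr[v\notin Y_i].\qquad\square$$

Call a client $v$ *near* at level $i$ if $d(v,O)\le\rho_i$, and *far* otherwise. Let $f_i$ be the number of far clients.

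**Lemma 2** *For every level $i$,*
$$\mathbb E\Big[\sum_{v\text{ far}}\hat w_i(v)+|Y_i|\Big]\le(e^\epsilon+\epsilon)f_i .$$

*Proof* By Lemma 1 and (1), the sum together with the far clients in $Y_i$ contributes at most $e^\epsilon f_i$. It remains to show that $Y_i$ contains at most $\epsilon f_i$ near clients in expectation. If $\epsilon=0$, then $Y_i$ is empty, so assume $\epsilon>0$.

Divide the near clients into at most $k$ classes according to their closest facility in $O$. Clients in one class are neighbors, so choosing a near pivot exhausts its class. If $f_i=0$, all clients are therefore assigned after at most $k\le M$ steps.

Suppose $f_i\ge1$. Let $X_t$ be the number of near clients in $U_t$, and let $n_1,\dots,n_k$ be the numbers remaining in the classes. If $U_t\ne\emptyset$, Cauchy–Schwarz gives
$$\mathbb E[X_t-X_{t+1}\mid U_t]\ge\frac{\sum_a n_a^2}{|U_t|}\ge\frac{X_t^2}{k(X_t+f_i)} .$$
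The resulting bound also holds when $U_t$ is empty. Since $x^2/(x+f_i)$ is convex, the nonincreasing sequence $\mu_t=\mathbb E[X_t]$ satisfies
$$\mu_{t+1}\le\mu_t-\frac{\mu_t^2}{k(\mu_t+f_i)} .$$
If $\mu_M>\epsilon f_i$, then every step multiplies $\mu_t$ by at most $1-\epsilon/(2k)$. This gives $\mu_M\le ne^{-\epsilon M/(2k)}\le\epsilon\le\epsilon f_i$, a contradiction. □

### 2.2 The network

A *node* is a pivot together with its level. A node $v$ of level $i$ has radius $\rho(v)=\rho_i$ and *fine* $\pi(v)=g_i\hat w_i(v)$. Distances involving a node are those of its client. A facility $o$ *touches* $v$ if $d(o,v)\le\rho(v)$. By the separation of pivots, a facility touches at most one node per level.

The vertices of the network are the nodes, a copy $v^\circ$ of each node $v$, the colors, and a sink. Each node must send one unit of flow to the sink. Each copy has an arc of capacity $1$ to the sink, and each color $c$ has an arc of capacity $k_c$ to the sink. These arcs cost nothing.

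The arcs leaving a node $v$ have unbounded capacity and are of three kinds.

– The arc $(v,v^\circ)$ has cost $\pi(v)$.

– A *color arc* $(v,c)$ has cost zero. It comes with a *witness*, which is a facility of color $c$ that touches $v$.

– A *link* $(v,u^\circ)$ has cost zero. It is permitted only if $u$ has a lower level than $v$ and $d(u,v)\le\rho(u)+\rho(v)$.

**Definition 1 (admissible network)** The network is *admissible* if it contains every arc $(v,v^\circ)$, the color arc $(v,c)$ whenever a facility of color $c$ touches $v$, and the link $(v,u^\circ)$ whenever $u$ has a lower level than $v$ and some facility touches both.

A feasible flow always exists, since each node can use its own copy. Given an integral feasible flow, let $S$ consist of the witnesses of the color arcs that carry flow. If there are none, let $S$ consist of one fixed default facility. The capacities ensure that $S$ obeys all budgets.

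Define
$$\gamma=2\lambda+1+\frac2{K-1}.$$

**Lemma 3** *If the flow has cost $P$, then $\mathbf{cost}(S)\le\gamma\big(P+\sum_i g_i|Y_i|\big)$.*

*Proof* Call a node *served* if it does not use its own copy. If $v$ uses the link $(v,u^\circ)$, then $u$ is served, because only one unit can pass through $u^\circ$.

Starting at a served node $v$ of level $i$, follow the used links. The levels strictly decrease, so we reach a node that uses a color arc. Its witness is in $S$. The triangle inequality along this chain gives
$$d(v,S)\le\rho_i+2\sum_{i'<i}\rho_{i'}\le\Big(1+\frac2{K-1}\Big)\rho_i .$$
Every client assigned to $v$ is therefore within $\gamma\rho_i$ of $S$.

For a client $j$, let $i(j)$ be the lowest level at which it is assigned to a served node, or $L$ if there is none. Since $S$ is nonempty and $\rho_L\ge\Delta$, in both cases
$$d(j,S)\le\gamma\rho_{i(j)}=\gamma\sum_{i<i(j)}g_i .$$
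At each level $i<i(j)$, the client $j$ is either in $Y_i$ or assigned to a node that pays its fine. Sum over $j$ and use $w\le\hat w$. □

**Lemma 4** *An admissible network has a feasible flow of cost $\sum_i g_i\sum_{v\text{ far at level }i}\hat w_i(v)$.*

*Proof* Every far node uses its own copy. Allot every near node to one facility of $O$ that touches it.

The nodes allotted to $o\in O$ have distinct levels; list them as $v_1,\dots,v_q$ in increasing order of level. Let $v_1$ use the arc to the color of $o$, and let $v_a$ use the link to $v_{a-1}^\circ$ for $a>1$. These arcs exist by admissibility. Each copy receives at most one unit, and color $c$ receives at most $|O\cap\mathcal F_c|\le k_c$ units. □

### 2.3 Putting everything together

**Lemma 5** *Let $S$ be obtained from any integral minimum-cost flow in an admissible network. Then*
$$\mathbb E[\mathbf{cost}(S)]\le(e^\epsilon+\epsilon)\,\alpha(\lambda)\,\mathrm{OPT},\qquad\text{where }\ \alpha(\lambda)=\frac{(2\lambda+1)(K-1)+2}{\ln K}.$$
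*In particular, $\alpha(1)<7.081$ and $\alpha(1+1/K)<8.424$.*

*Proof* For $0\le x\le\Delta$, let $\bar x$ be the smallest radius $\rho_i$ that is at least $x$. Lemmas 2–4 give
$$\mathbb E[\mathbf{cost}(S)\mid\sigma]\le\gamma(e^\epsilon+\epsilon)\sum_i g_if_i=\gamma(e^\epsilon+\epsilon)\sum_{j\in\mathcal C}\overline{d(j,O)} .$$
We have $\bar0=0$. For $x\ge1$, the quantity $\log_K(\bar x/x)$ is uniform in $[0,1)$, so $\mathbb E[\bar x]=x(K-1)/\ln K$. Averaging over $\sigma$ proves the bound.

For the numerical values, $\ln K>0.85866$, and the two numerators are $6.08$ and $6.08+68/59$. □

### 2.4 The running time on graphs

Take $\lambda=1$ and $\epsilon=0$. Under the assumptions of Theorem 1, $L=O(\log N)$. The next lemma uses Dijkstra's algorithm from sources in random order, as in Cohen [11] and Thorup [22].

**Lemma 6** *For one level $i$, we can compute the pivots, their weights, and the node touched by each facility, if any, in expected time $O(N\log^2N)$.*

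*Proof* For each graph vertex $x$, maintain a label $\delta(x)$. It is the distance to the closest pivot chosen so far if that distance is at most $2\rho_i$, and $\infty$ otherwise. Store the corresponding pivot as well.

When a pivot is chosen, run Dijkstra's algorithm from it. Visit a vertex only if the new distance is at most $2\rho_i$ and smaller than its label. This is correct because, whenever the label of $x$ should decrease, so should every label on a shortest path from the new pivot to $x$. A client is assigned when the label of its vertex first becomes finite. At the end, a facility touches a node exactly when its label is at most $\rho_i$.

It suffices to show that a fixed label $\delta(x)$ decreases $O(\log N)$ times in expectation. Let $Z$ be the set of unassigned clients whose choice as a pivot would decrease it. This set only shrinks. Conditioned on a pivot being chosen from $Z$, it is uniform in $Z$, and only members strictly closer to $x$ can remain.

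The harmonic numbers satisfy $H_z=1+\frac1z\sum_{a=0}^{z-1}H_a$. Induction on $|Z|$ therefore bounds the expected number of decreases by $H_{|Z|}$. Each decrease costs $O((1+\deg x)\log N)$ time. □

For each facility $o$, add a color arc with witness $o$ at each node it touches, and a link for each pair of these nodes. The network is admissible and has $O(NL^2)$ arcs.

Multiplying all fines by $25^LK^{-\sigma}$ makes them polynomially bounded integers. All capacities can be capped at the number of nodes. We now use the theorem of van den Brand et al. [9]: an exact integral minimum-cost flow in a network with $m'$ arcs and polynomially bounded integer capacities, costs and demands can be computed deterministically in time $(m')^{1+o(1)}$. Together with Lemmas 5 and 6, this proves Theorem 1.

## 3 Proof of Theorem 2

Now let $\epsilon>0$. We choose $\sigma$ and $\xi$ once. Each new client is inserted at a uniformly random position in the order, which is stored in a balanced tree. Since the adversary is oblivious, the order is uniform at every time.

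When a client arrives, we find and store its nearest facility of each color. These facilities determine the color arcs and serve as their witnesses. We include all permitted links, so the network is admissible. Lemma 5 then applies at every time, provided that we maintain a minimum-cost flow.

### 3.1 The changes to the pivots

Fix $\sigma$, one update and one level. For the analysis, generate the order by giving the clients independent exponential clocks of rate one. Run the pivot procedure on the old and the new client sets with the same clocks, initially ignoring the limit $M$. In each run, a client becomes a pivot if it is unassigned when its clock rings.

Let $U(t)$ and $U'(t)$ be the unassigned sets of the two runs just before time $t$. Write
$$I=U\cap U',\qquad V=U\cup U',\qquad D=V\setminus I,$$
omitting $t$ when it is clear. Initially $|D|=1$. A ring in $I$ produces a *common pivot*. A ring in $D$ produces a pivot in only one run, and we call it a *flip*.

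Let $T$ be the first time at which either run has $M$ pivots, with $T=\infty$ if this never happens. If there are $f$ flips up to a finite time $T$, then both runs have at least $M-f$ pivots by then.

The bound on flips below is due to [10]. We prove it because we need the stronger statement about $D(t)$.

**Lemma 7** *The following hold.*

1. *$\mathbb E|D(t)|\le e^{-t}$. In particular, the expected number of flips is at most one.*
2. *Record each of the first $M$ pivots of a run together with its rounded weight. The symmetric difference of the old and new sets of records has expected size at most $2+4/\epsilon$.*

*Proof* When $x\in D$ rings, $x$ leaves $D$, and the clients entering $D$ are exactly its neighbors in $I$. When $y\in I$ rings, its neighbors in $D$ leave and nobody enters.

Each neighboring pair in $D\times I$ thus contributes $+1$ and $-1$ to the drift of $|D|$, and these cancel. The drift is at most $-|D|$, which gives $\mathbb E|D(t)|\le e^{-t}$. Flips occur at rate $|D|$, so their expected number is
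$$\mathbb E\int_0^\infty|D(t)|\,dt\le1. \tag{2}$$
This proves item 1.

For $y\in I(t)$, let $a_t(y)$ and $b_t(y)$ be its numbers of neighbors in $D(t)$ and $V(t)$, respectively. If $y$ rings, both of its weights lie between $b-a$ and $b$, where $a=a_t(y)$ and $b=b_t(y)$. The rounded weights differ with probability at most $2a/(\epsilon b)$ over $\xi$. For $a\le b/2$ this follows from (1), and otherwise the bound exceeds one.

The expected sum of $a/b$ over all common pivots is
$$Q=\mathbb E\int_0^\infty\ \sum_{\substack{x\in D(t),\ y\in I(t)\\ x,y\text{ neighbors}}}\frac1{b_t(y)}\,dt .$$
We now count the same integral by the rings of $x$. When $x$ rings, each of its neighbors $y\in I$ enters $D$. Hence $Q$ is also the expected sum of $1/b_t(y)$ over all clients $y$ that enter $D$, evaluated just before they enter.

After entering, $y$ stays in $D$ at least until one of its neighbors in $V$ rings. There are at most $b_t(y)$ such clocks. By memorylessness, its expected stay is at least $1/b_t(y)$. Thus $Q$ is at most the expected total time that clients spend in $D$, and (2) gives $Q\le1$.

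Each common pivot with different rounded weights contributes at most two records, for an expected total of at most $4/\epsilon$. Each flip contributes at most one record. Finally, a common pivot may be among the first $M$ pivots of only one run. Such pivots occur after $T$, so there are at most as many of them as flips. Adding the three bounds proves item 2. □

**Lemma 8** *The records of one level can be updated in expected time $\tilde O(M)$.*

*Proof* Store the pivots in order. Keep a doubly linked list, with its size, for the clients of each pivot, and another for $Y_i$. We ignore the logarithmic cost of comparing two positions in the order.

We sweep through the pivots of both runs up to time $T$. Throughout the sweep, the lists of the unprocessed old pivots and the old list $Y_i$ contain exactly $I$, with each client in its old list. A separate list $Z$ contains $U'\setminus U$. Initially, we put an inserted client into $Z$, or remove a deleted client from its list.

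The next ring in $V$ belongs to the next old pivot or to the first member of $Z$ in the order, whichever is earlier. There are three cases.

*Case 1. It is an old pivot $y\in I$.* Its current list consists of its neighbors in $I$. Move its neighbors in $Z$ to that list. This takes time $O(1+|D|)$.

*Case 2. It is an old pivot $y\notin I$.* Move its current list into $Z$ and discard the pivot. This is a flip and takes time $O(|V|)$.

*Case 3. It is a member of $Z$.* Make it a pivot and collect its neighbors by scanning $Z$ and all unprocessed lists. This is a flip and takes time $O(|V|)$, since every unprocessed old pivot belongs to $U$.

These bounds include the time to find the first member of $Z$ again.

After time $T$, gather the unassigned clients and choose any missing pivots by full scans. If no flip occurred, no pivot is missing and at most one client must be added to $Y_i$. If $f\ge1$ flips occurred, at most $f$ pivots are missing. Since $V$ only shrinks, this work can be charged to the flips.

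The total time is therefore always $O(nM)$, and it is also
$$O\Big(M+\sum_{\text{flips at }t\le T}|V(t)|+\sum_{\text{common pivots at }t\le T}|D(t)|\Big). \tag{3}$$

To bound (3), let $G=\int_0^T(|U(t)|+|U'(t)|)\,dt$. Pivots in the old run occur at rate $|U|$. Hence $\int_0^T|U(t)|\,dt$ is stochastically dominated by a sum $X$ of $M$ independent exponentials of rate one, and the same holds for $U'$.

Put $\Lambda=4(M+\ln n)$. Since $\mathbb E[e^{X/2}]=2^M$,
$$\Pr[G>\Lambda]\le2\cdot2^Me^{-\Lambda/4}\le2/n .$$
This event contributes $O(M)$ to the expected time.

Otherwise, since $V$ only shrinks, $|V(t)|\le\min(n,\Lambda/t)$ for every $t\le T$. It thus suffices to count the terms of (3) at times when this inequality holds. Flips occur at rate $|D|$, and common pivots at rate at most $|V|$. By Lemma 7, the expected sum of those terms is at most
$$2\int_0^\infty\min(n,\Lambda/t)\,e^{-t}\,dt=O(\Lambda\log n).\qquad\square$$

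### 3.2 The changes to the flow

We first delete the nodes whose records have disappeared, and then insert the nodes whose records are new. A change of fine is thus a deletion followed by an insertion. By Lemma 7, a client update causes $O(L/\epsilon)$ node operations in expectation.

**Lemma 9** *After one node operation, an integral minimum-cost flow can be restored by changing the flow on at most $2\ell+1$ color arcs. The time is near-linear in the size of the network.*

*Proof* We use the successive shortest path method [1, Chapter 9]. Maintain potentials $\phi$ for which every residual arc $(a,b)$ has nonnegative reduced cost $\mathrm{cost}(a,b)+\phi(b)-\phi(a)$.

Suppose such potentials exist for a flow that obeys the capacities but has one unit of excess and one unit of deficit. If the demands are feasible, augmenting along a shortest residual path from the excess to the deficit gives an optimal flow. Dijkstra's algorithm finds the path and new valid potentials.

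After each operation, one further run of Dijkstra's algorithm resets $\phi(a)$ to the least cost of a residual path starting at $a$, including the empty path. These potentials are valid, nonpositive, and bounded in absolute value by the sum of the fines.

To insert $v$, add $v$, $v^\circ$ and their arcs, and increase the demand of the sink by one. Saturate the arc from $v^\circ$ to the sink. Set $\phi(v^\circ)=0$, and set $\phi(v)$ to the smallest existing potential. Every new residual arc leaves $v$ or enters $v^\circ$, and has nonnegative cost. Its reduced cost is therefore nonnegative. There is one unit of excess at $v$ and one unit of deficit at $v^\circ$.

To delete $v$, remove $v$, $v^\circ$ and their arcs, and decrease the demand of the sink by one. The potentials remain valid. If $v$ used its own copy, the flow is already balanced. Otherwise, the head of the arc used by $v$ has one unit of deficit. The unit of excess is at the node that used $v^\circ$, or at the sink if there was no such node.

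Each operation therefore needs at most one augmentation. A simple path visits each color at most once, so it contains at most $2\ell$ color arcs or their reversals. A deletion removes at most one further color arc that carried flow. □

Each changed color arc opens or closes at most one facility, and the default facility adds $O(1)$ changes. The expected recourse is therefore $O(\ell L/\epsilon)=O(\epsilon^{-1}\ell\log\Delta)$.

The network has at most $ML=\tilde O(k)$ nodes. The arcs of a new node and its copy can be found in time $O(ML+\ell)$. With $\lambda=1$ there are $\tilde O(k^2)$ arcs, since $\ell\le k$.

With $\lambda=1+1/K$, a copy $u^\circ$ has at most one incoming link from each higher level $i$. Indeed, two nodes with such links would be within
$$2(\rho_i+\rho(u))\le2(1+1/K)\rho_i=2\lambda\rho_i$$
of each other, contrary to the separation of pivots. The network then has $O(ML(L+\ell))=\tilde O(k\ell)$ arcs.

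Lemmas 8 and 9 give the two update times. Lemma 5 gives the two ratios after dividing $\epsilon$ by a suitable constant. This completes the proof of Theorem 2.

## 4 The prize-collecting version and lower bounds

In the prize-collecting version, client $j$ has a nonnegative integer penalty $p_j$ and pays $\min(p_j,d(j,S))$.

**Theorem 3** *Theorems 1 and 2 hold, under the same assumptions, for the prize-collecting version with integer penalties.*

*Proof* At level $i$, use only the clients with $p_j>\rho_i$. Lemmas 1, 2, 4 and 6–9 apply to these client sets without change.

In Lemma 3, let $i(j)$ be the lowest level at which $j$ is absent or is assigned to a served node, or $L$ if there is none. Then $\min(p_j,d(j,S))\le\gamma\rho_{i(j)}$, and the rest of that proof is the same.

Now $f_i$ counts the clients with $\min(p_j,d(j,O))>\rho_i$. This minimum is an integer in $[0,\Delta]$, so the proof of Lemma 5 applies with it in place of $d(j,O)$. □

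**Theorem 4** *The following hold for algorithms with any finite expected approximation ratio.*

1. *For every $\ell$, there is an oblivious update sequence that forces amortized recourse $\Omega(\ell)$.*
2. *An algorithm for the instances of Theorem 1 decides whether a bipartite graph has a perfect matching, after a linear-time reduction.*

*Proof* When $\mathrm{OPT}=0$, such an algorithm must return a solution of cost zero with probability one.

For item 1, take locations $x_0,\dots,x_\ell$ at mutual distance one. Color $c$ has budget one and has facilities at $x_{c-1}$ and $x_c$. Keep clients at $x_1,\dots,x_{\ell-1}$, and move one further client back and forth between $x_0$ and $x_\ell$.

When that client is at $x_0$, the only solution of cost zero opens color $c$ at $x_{c-1}$ for every $c$. When it is at $x_\ell$, the only such solution opens color $c$ at $x_c$. Each move consists of two updates and forces $2\ell$ changes.

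For item 2, let the bipartite graph have sides $A$ and $B$ of equal size and no isolated vertex. Put a client for each $a\in A$ at its own leaf of a star with unit lengths. Make each $b\in B$ a color with budget one. For each edge $ab$, put a facility of color $b$ at the leaf of $a$. A solution of cost zero exists exactly when the graph has a perfect matching. □
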